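# Smoothed Polynomial Solvability of Fixed-Rank Convex Maximization over Arbitrary Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing a convex function of fixed rank $r$ is NP-hard, and the known polynomial algorithms require a structured feasible set, such as a matroid or a co-monotone set. We show that tractable linear optimization is the only structure needed once $r$ numbers in the objective are slightly random. For every compact feasible set and every convex objective, smooth or not, a simple cutting-plane method certifies a global $\varepsilon$-optimum after solving $O_r(\theta^{-r/2}\log(1/\varepsilon))$ linear problems in expectation. Here $\theta$ is the relative size of a random offset. The bound does not depend on the number of variables, and it is optimal. We extend the result to difference-of-convex programs and, with one more logarithm, to quasi-convex objectives. For integer data we obtain exact optima.

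## 1 Introduction

We consider the problem

$$z(b):=\max_{x\in\mathcal X}\ f(Ax+b)+\omega(x), \tag{1}$$

where $\mathcal X\subseteq\mathbb R^n$ is compact, $A\in\mathbb R^{r\times n}$, $b\in\mathbb R^r$, and $f:\mathbb R^r\to\mathbb R$ is convex. The continuous term $\omega$ is typically zero or linear. The number $r$ is the *rank*.

Han, Li and Li [11] ask when fixed-rank convex maximization is polynomially solvable. They give a positive answer for co-monotone sets with tractable fixed-support subproblems. They also identify two gaps in the literature: the theory covers only special feasible sets, and its exact algorithms are hard to implement.

The first gap cannot be closed in the worst case, since the problem is NP-hard for rank-two quadratics over polytopes [20]. We show that this hardness is fragile. For every $f$ and $\mathcal X$, difficult offsets $b$ are rare, and a three-step cutting-plane method handles the others.

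### 1.1 The smoothed model

Our only requirement on $\mathcal X$ is the following.

**Assumption 1.** We are given a box $Q\supseteq A\mathcal X$, of diameter $\Delta$. For every $c\in\mathbb R^r$, an oracle returns an optimal solution of the *linear counterpart*

$$H(c):=\max_{x\in\mathcal X}\ c^\top Ax+\omega(x). \tag{2}$$

Problem (2) is the case of (1) in which $f$ is linear, so its tractability is necessary.

We use smoothed analysis [23]. An adversary fixes $\mathcal X,A,f,\omega$, and then $b$ is drawn uniformly from the ball of radius $\sigma$ about the origin. Any other center can be absorbed into $f$.

This perturbation merely translates $\operatorname{conv}(A\mathcal X)$. That set may have infinitely many extreme points, or exponentially many when $\mathcal X$ is binary and $r=2$ [15]. Enumeration therefore remains expensive after the perturbation. Table 1 compares our bounds with those based on enumeration.

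**Table 1.** Number of subproblems at fixed rank. The logarithms are shown for normalized data.

| | Feasible set | Random data | Subproblems |
|---|---|---|---|
| [18] | matroid | none | $O(n^{2r-2})$ |
| [11] | co-monotone | none | $O(n^{2r})$ |
| [14] | polytope with small integer vertices | row space of $A$ | $n^{O(r)}$ |
| Theorem 2, convex $f$ | any | $b$ | $O((1+\Delta/\sigma)^{r/2}\log\frac1\varepsilon)$ |
| Theorem 5, quasi-convex $f$ | any | $b$ | $O((1+\Delta/\sigma)^{r/2}\log^2\frac1\varepsilon)$ |

### 1.2 Literature review

**Worst-case algorithms.** Exact polynomial algorithms are known for matroids [18], sets with few edge directions [19], sparse PCA [6], and co-monotone sets [11]. For general polytopes there are approximation schemes whose cost is polynomial in $1/\varepsilon$ [9, 16, 25].

**Smoothed analysis.** The closest work is by Kelner and Nikolova [14]. They treat fixed-rank quasi-concave minimization over polytopes with polynomially bounded integer vertices. After a random rotation of the relevant subspace of $\mathbb R^n$, the projected polytope has polynomially many vertices in expectation. Smoothed bounds on Pareto sets [4, 21] also support enumeration for discrete sets. These bounds grow as $n^{O(r)}$, and the perturbations change the combinatorial structure of the projection. Our exactness arguments use the winner-gap idea of Beier and Vöcking [3].

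**Convergence of global methods.** Our algorithms are variants of classical outer approximation [12, 13], analyzed through Toland duality [24]. Counting iterates separately at each level of suboptimality is standard [7, 17]. It gives a logarithmic bound for a smooth objective with quadratic growth, and Alexandrov's theorem supplies quadratic growth for almost every linear perturbation. Logarithmic smoothed bounds for local methods were recently obtained in [5]. The difficulty here is that $f$ is arbitrary: it may have a kink at the optimum, or very different curvature in different directions.

**Convex geometry.** Our volume estimates borrow Macbeath regions from cap-covering arguments [2, 8], and the pairing of a cap with its polar from [1].

### 1.3 Contributions and outline

(i) Section 2 proves an $L^2$ inequality for approximate subdifferentials. It implies that near-optimal solutions have bounded expected complexity at every accuracy.

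(ii) Section 3 derives the logarithmic bound for (1) and a matching lower bound.

(iii) Section 4 treats random linear terms in difference-of-convex programs and obtains certified exact optima for integer data.

(iv) Section 5 treats quasi-convex objectives, with a bound that does not depend on $f$.

(v) Section 6 gives applications.

All upper bounds are smoothed bounds. We do not improve the worst-case bounds of [11].

### 1.4 Notations and definitions

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the unit ball of $\mathbb R^r$, and $|S|$ for volume, with $\kappa=|\mathbb B|$. The support function and polar of $S$ are $h_S$ and $S^\circ$. Constants in $O_r(\cdot)$ depend only on $r$. Real arithmetic has unit cost. Every random count below is bounded by an explicit measurable function, so ties may be broken arbitrarily.

For a convex $\phi:\mathbb R^r\to\mathbb R$ with conjugate $\phi^*$, define

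$$D_\phi(y,c)=\phi(y)+\phi^*(c)-c^\top y\ge0,\qquad \partial_t\phi(y)=\{c:D_\phi(y,c)\le t\}.$$

If $c\in\partial\phi(y)$ and $c'\in\partial\phi(y')$, then

$$D_\phi(y,c')+D_\phi(y',c)=(c-c')^\top(y-y'). \tag{3}$$

We use two classical facts [22].

* *Blaschke–Santaló inequality.* Let $S$ and $W=-W$ be convex, with $|c^\top d|\le t$ for all $c\in S$ and $d\in W$. Then $|S|\,|W|\le\kappa^2t^r$, where $0\cdot\infty=0$. For a centered ellipsoid $\mathcal E$, we have $|\mathcal E|\,|\mathcal E^\circ|=\kappa^2$.
* *John's theorem.* For every convex body $R$, there are a point $o$ and a centered ellipsoid $\mathcal E$ with $o+\mathcal E\subseteq R\subseteq o+r\mathcal E$.

We call $R'=o+\frac12\mathcal E$ the *core* of $R$.

## 2 The geometry of near-optimal solutions

This section contains the estimate behind our results for convex objectives. We start with an inequality that holds at every scale $t$, without smoothness.

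**Lemma 1.** *If $\phi:\mathbb R^r\to\mathbb R$ is convex and $L$-Lipschitz, then for all $t>0$,*

$$\int_{\mathbb R^r}|\partial_t\phi(y)|^2\,dy\le\kappa^3(8tL)^r.$$

*Proof.* The integral is the volume of the set of triples $(y,c,c')$ with $c,c'\in\partial_t\phi(y)$. Substitute $c=m+d$ and $c'=m-d$, with Jacobian $2^r$. Then $m\in\operatorname{dom}\phi^*\subseteq L\mathbb B$. Put

$$J_m(d)=\phi^*(m+d)+\phi^*(m-d)-2\phi^*(m)\ge0.$$

For all $y,y'$,

$$D_\phi(y,m+d)+D_\phi(y',m-d)=D_\phi(y,m)+D_\phi(y',m)+J_m(d)-d^\top(y-y'). \tag{4}$$

Taking $y'=y$ shows that every triple satisfies

$$y\in S_m:=\{y:D_\phi(y,m)\le t\},\qquad d\in W_m:=\{d:J_m(d)\le2t\}.$$

Both sets are convex, and $W_m$ is symmetric. The left side of (4) is nonnegative, so $|d^\top(y-y')|\le4t$ for all $y,y'\in S_m$ and $d\in W_m$. Applying Blaschke–Santaló to a translate of $S_m$ gives $|S_m|\,|W_m|\le\kappa^2(4t)^r$. Now integrate over $m\in L\mathbb B$. □

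**Lemma 2.** *Let $R$ be a convex body with core $R'$.*

*(i) If an affine function $\ell$ is nonnegative on $R$, then $\max_R\ell\le2(r+1)\ell(y)$ for every $y\in R'$.*

*(ii) Suppose $R=\{\psi\le2s\}$, where $s>0$, $\psi:\mathbb R^r\to\mathbb R_+$ is convex, and $\psi(p)\le s$ for some $p$. Then*

$$\int_{R'}|\partial_{3s}\psi(y)|\,dy\ge\kappa^2\Big(\frac{s}{4r}\Big)^r.$$

*Proof.* (i) Nonnegativity on $o+\mathcal E$ gives $|\ell(o+e)-\ell(o)|\le\ell(o)$ for $e\in\mathcal E$. Hence $\ell\ge\ell(o)/2$ on $R'$, and $\ell\le(r+1)\ell(o)$ on $R$.

(ii) Let $d\in\frac{s}{2r}\mathcal E^\circ$ and $y\in R$. The function $y'\mapsto d^\top y'$ varies by at most $s$ on $R$. We claim that

$$\psi(y')\ge d^\top(y'-y)-s\quad\text{for all }y'.$$

For $y'\in R$, the right side is nonpositive. Otherwise write $y'=p+\lambda(y''-p)$ with $\lambda>1$ and $\psi(y'')=2s$. Convexity gives $\psi(y')\ge\lambda s$, while $d^\top(y'-y)\le\lambda s+s$. This proves the claim.

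Since $\psi(y)\le2s$, the claim gives $d\in\partial_{3s}\psi(y)$. The integral is therefore at least $|\frac12\mathcal E|\,|\frac{s}{2r}\mathcal E^\circ|$. □

Fix a convex $L$-Lipschitz function $g:\mathbb R^r\to\mathbb R$. Also fix an arbitrary function $q:\mathbb R^r\to\mathbb R\cup\{+\infty\}$ for which

$$V(\xi)=\sup_y\ \big(\xi^\top y-q(y)\big)$$

is finite for every $\xi$.

**Definition 1.** A *$t$-packing at $\xi$* is a family of pairs $(y_i,c_i)$ with $c_i\in\partial g(y_i)$ such that

$$\xi^\top y_i-q(y_i)\ge V(\xi)-t,\qquad (c_i-c_j)^\top(y_i-y_j)\ge t/2\quad(i\ne j).$$

Let $N_t(\xi)$ be the supremum of the sizes of such families.

Thus $N_t$ counts $t$-optimal points at which $g$ needs substantially different tangent planes.

**Theorem 1.** *If $\xi$ is uniform in $\sigma\mathbb B$, then for every $t>0$,*

$$\mathbb E\,N_t(\xi)\le\big(2^{20}r^3(1+L/\sigma)\big)^{r/2}.$$

*Proof.* The argument has three steps.

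**Step 1: convexification.** Define

$$\Gamma(y)=\max_{\zeta\in2\sigma\mathbb B}\big(\zeta^\top y-V(\zeta)\big).$$

This function is convex and $2\sigma$-Lipschitz, satisfies $\Gamma\le q$, and has $\Gamma^*=V$ on $2\sigma\mathbb B$. For $\xi\in\sigma\mathbb B$, the function $D_\Gamma(\cdot,\xi)$ has bounded sublevel sets. It is at most $t$ at every point of a $t$-packing at $\xi$.

Set

$$\delta=\frac1{32(r+1)},\qquad s=\delta t,\qquad G=g+\delta\Gamma.$$

The function $G$ is $(L+\sigma)$-Lipschitz and does not depend on $\xi$.

**Step 2: disjoint cores.** Fix $\xi$ and a $t$-packing. Let

$$\psi_i=D_g(\cdot,c_i)+\delta D_\Gamma(\cdot,\xi),\qquad R_i=\{\psi_i\le2s\}.$$

Since $\psi_i(y_i)\le s$, the set $R_i$ is a convex body containing $y_i$. On $R_i$ we have $D_g(\cdot,c_i)\le2s$ and $D_\Gamma(\cdot,\xi)\le2t$.

Suppose $y\in R_i'\cap R_j'$ with $i\ne j$. The affine function

$$\ell=D_g(\cdot,c_j)-D_g(\cdot,c_i)+2s$$

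is nonnegative on $R_i$, and $\ell(y)\le4s$. By Lemma 2(i),

$$D_g(y_i,c_j)<\ell(y_i)\le8(r+1)s=t/4.$$

The same holds with $i$ and $j$ exchanged. By (3), this contradicts Definition 1. Hence the cores are disjoint.

**Step 3: averaging.** Each $\psi_i$ differs from $G$ by an affine function, so their approximate subdifferentials are translates of each other. Summing Lemma 2(ii) over the cores gives

$$\kappa^2\Big(\frac s{4r}\Big)^rN_t(\xi)\le\int\mathbf 1[D_\Gamma(y,\xi)\le2t]\ |\partial_{3s}G(y)|\,dy.$$

Integrate over $\xi\in\sigma\mathbb B$. By Fubini, Cauchy–Schwarz and Lemma 1, the integral of the right side is at most

$$\int|\partial_{2t}\Gamma(y)|\,|\partial_{3s}G(y)|\,dy\le\kappa^3\big(768\,ts\,\sigma(L+\sigma)\big)^{r/2}.$$

Divide by $\kappa\sigma^r\cdot\kappa^2(s/4r)^r$ and use $t/s\le64r$. □

## 3 Smoothed polynomial solvability

We now apply Theorem 1 to a cutting-plane method and show that the resulting bound is optimal. Write $F(x)=f(Ax+b)+\omega(x)$. Let $L$ bound the norms of the subgradients of $f$ on $Q+\sigma\mathbb B$.

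### 3.1 Complexity analysis

**Algorithm 1.** Choose $v_1\in Q$. For $k=1,2,\dots$:

1. Take $c_k\in\partial f(v_k+b)$, and let $x_k$ solve (2) for $c_k$.
2. Compute the value $u_k$ and a maximizer $v_{k+1}$ of
$$\max_{v\in Q}\Big[f(v+b)+\min_{i\le k}\big(H(c_i)-c_i^\top v\big)\Big].$$
3. If $u_k\le\max_{i\le k}F(x_i)+\varepsilon$, return the best $x_i$.

Step 2 maximizes a convex function over a polyhedron in $\mathbb R^{r+1}$ with $k+2r$ inequalities. It suffices to inspect its at most $\binom{k+2r}{r+1}$ vertices. The algorithm needs neither $L$ nor $\sigma$.

**Theorem 2.** *Let $0<\varepsilon\le L\Delta$. Under Assumption 1, the following hold.*

*(i) For every $b$, Algorithm 1 terminates with $F(x)\ge z(b)-\varepsilon$.*

*(ii) For $b$ uniform in $\sigma\mathbb B$, the expected number of linear counterparts is at most*

$$1+\big(2^{20}r^3(2+\Delta/\sigma)\big)^{r/2}\Big\lceil\log_2\frac{2L\Delta}{\varepsilon}\Big\rceil.$$

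*Proof.* **Part I.** For $x\in\mathcal X$ we have $\omega(x)\le H(c_i)-c_i^\top Ax$. Hence $u_k\ge z(b)$, and the stopping rule is valid. Define

$$\Phi(c)=H(c)+c^\top b-f^*(c),\qquad\gamma_i=z(b)-\Phi(c_i).$$

Since $f=f^{**}$, we have $\sup_c\Phi(c)=z(b)$. Fenchel's inequality gives $F(x_i)\ge\Phi(c_i)$. Moreover,

$$f(v+b)+H(c_i)-c_i^\top v=\Phi(c_i)+D_f(v+b,c_i).$$

Suppose iteration $j$ is performed, and let $i<j$. The algorithm did not stop at iteration $j-1$, so

$$\Phi(c_i)+D_f(v_j+b,c_i)\ge u_{j-1}\ge\max\{z(b),\ \Phi(c_i)+\varepsilon\}.$$

By (3),

$$(c_i-c_j)^\top(v_i-v_j)\ge\max\{\gamma_i,\varepsilon\}. \tag{5}$$

The subgradients of $f$ are bounded on $Q+b$. The points $v_i\in Q$ are therefore uniformly separated, and the algorithm terminates.

**Part II.** We apply Theorem 1 in the space of cost vectors, with $\xi=b$ and $q=f^*-H$. Then $V=z$. Fix $p_0\in Q$ and let

$$g(c)=\max_{p\in Q+\sigma\mathbb B}\big(c^\top(p-p_0)-f(p)\big).$$

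This function is convex, $(\Delta+\sigma)$-Lipschitz and independent of $b$. At $c=c_i$ the maximum is attained by $p=v_i+b$, so $v_i+b-p_0\in\partial g(c_i)$.

By (5), every iteration except the last satisfies $\max\{\gamma_i,\varepsilon\}\le2L\Delta$. Assign it to a scale

$$t=2^m\varepsilon,\qquad1\le m\le\lceil\log_2(2L\Delta/\varepsilon)\rceil,$$

with $t/2\le\max\{\gamma_i,\varepsilon\}\le t$. By (5) again, the pairs $(c_i,\ v_i+b-p_0)$ assigned to $t$ form a $t$-packing at $b$. Summing Theorem 1 over the scales proves (ii). □

Theorem 2 has two further consequences.

* A run of $k$ iterations needs $k^{O(r)}$ arithmetic operations and evaluations of $f$ in Step 2. By Markov's inequality, with probability $1-\beta$ the total oracle time at fixed rank is polynomial in $n$, $\Delta/\sigma$, $\log(L\Delta/\varepsilon)$ and $1/\beta$.
* For every $\eta>0$, the sum $\sum_{m\ge1} m^{-1-\eta}N_{2^{-m}}(b)$ has finite expectation. So for almost every $b$, the algorithm needs $O(\log^{1+\eta}(1/\varepsilon))$ iterations as $\varepsilon\to0$.

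### 3.2 A matching lower bound

**Theorem 3.** *Let $0<\sigma\le1/16$ and $0<\varepsilon<\sigma/16$. Consider an algorithm that accesses $\mathcal X$ only by linear optimization and always returns an $\varepsilon$-optimal solution. There is an instance with $f=\frac12\|\cdot\|^2$, linear $\omega$ and $Q=[-1,1]^r$ on which, for every $b\in\sigma\mathbb B$, the number of oracle calls is at least*

$$\frac r2\,(36\sigma)^{-r/2}\ln\frac{\sigma}{16\varepsilon}.$$

*Proof.* Let

$$\mathcal X=\big\{\big(y,-(\tfrac12+\sigma)\|y\|^2\big):y\in\mathbb B\big\}.$$

Let $A$ extract $y$, and let $\omega$ be the last coordinate. The objective equals $z(b)-\sigma\|y-y^*\|^2$, where $y^*=b/(2\sigma)\in\frac12\mathbb B$.

Take $p$ in the annulus $\sqrt{\varepsilon/\sigma}<\|p-y^*\|\le1/4$. Let $x_p$ be the point of $\mathcal X$ over $p$, with its last coordinate raised by $2\sigma\|p-y^*\|^2$. Its objective value exceeds $z(b)+\varepsilon$. Therefore some oracle answer in the run on $\mathcal X$ must be invalid for $\mathcal X\cup\{x_p\}$.

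The corresponding query has a positive last coefficient, which we scale to one. Its answer $y$ maximizes a $1$-strongly concave function on $\mathbb B$. It thus beats the point over $p$ by at least $\frac12\|p-y\|^2$. So invalidity requires

$$\|p-y\|<2\sqrt\sigma\,\|p-y^*\|. \tag{6}$$

Give the annulus the measure $\|p-y^*\|^{-r}dp$, of total mass $\frac{r\kappa}{2}\ln\frac{\sigma}{16\varepsilon}$. For a fixed answer $y$, inequality (6) implies

$$\tfrac23\|y-y^*\|\le\|p-y^*\|\le2\|y-y^*\|,\qquad\|p-y\|\le4\sqrt\sigma\,\|y-y^*\|.$$

Each answer therefore covers mass at most $\kappa(6\sqrt\sigma)^r$. The answers must cover the whole annulus. □

For $\varepsilon\le\sigma^3$, Theorems 2 and 3 agree up to a factor that depends only on $r$.

## 4 Random linear terms and exact solutions

In this section, the randomness enters through a linear term instead of an offset.

### 4.1 Difference-of-convex programs

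Consider

$$\max_{v\in Q}\ f(v)-g(v)+\xi^\top v, \tag{7}$$

where $f,g:\mathbb R^r\to\mathbb R$ are convex and $g$ is $L_g$-Lipschitz.

**Algorithm 2.** Choose $v_1\in Q$. For $k=1,2,\dots$:

1. Take $c_k\in\partial g(v_k)$, and put $g_k(v)=\max_{i\le k}[g(v_i)+c_i^\top(v-v_i)]$.
2. By inspecting vertices, find a maximizer $v_{k+1}$ of $f(v)-g_k(v)+\xi^\top v$ on $Q$.
3. If $g(v_{k+1})-g_k(v_{k+1})\le\varepsilon$, return $v_{k+1}$.

**Theorem 4.** *Let $0<\varepsilon\le L_g\Delta$. Algorithm 2 always returns an $\varepsilon$-optimal solution of (7). For $\xi$ uniform in $\sigma\mathbb B$, its expected number of iterations is*

$$O_r\big((1+L_g/\sigma)^{r/2}\log(2L_g\Delta/\varepsilon)\big).$$

*Proof.* Let $\gamma_j$ be the suboptimality of $v_j$. Since $g_{j-1}\le g$, the choice of $v_j$ gives $\gamma_j\le g(v_j)-g_{j-1}(v_j)$. This validates the stopping rule. If iteration $j\ge2$ is performed and $i<j$, then

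$$(c_i-c_j)^\top(v_i-v_j)\ge D_g(v_j,c_i)\ge g(v_j)-g_{j-1}(v_j)\ge\max\{\gamma_j,\varepsilon\}.$$

Termination follows as before. Group the iterations $j\ge2$ dyadically by $\max\{\gamma_j,\varepsilon\}\le2L_g\Delta$. Apply Theorem 1 to each group, with $q=g-f$ on $Q$ and $q=+\infty$ elsewhere. □

### 4.2 Integer data

Let $\mathcal X\subseteq\mathbb Z^n$ be finite, with a given bound on the encoding length of its points. Let $A$ and $Q$ be integral, with $\Delta\ge1$, and let $\omega$ be linear with integer coefficients. Suppose a bound $L$ on the subgradients of $f$ on $Q$ is known. Write

$$F_\xi(x)=f(Ax)+\xi^\top Ax+\omega(x).$$

**Corollary 1.** *Fix $r$, and let $\xi$ be uniform in $\sigma\mathbb B$. Under Assumption 1, there is an algorithm that terminates with probability one and returns only exact maximizers of $F_\xi$. For every $\beta\in(0,1)$, with probability at least $1-\beta$ its oracle time is polynomial in the encoding length, $L/\sigma$ and $1/\beta$.*

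*Proof.* **Approximation.** Choose a rational $\Lambda\in[L+2\sigma,\ 2L+4\sigma]$ and define

$$g(v)=\max_{c\in[-\Lambda,\Lambda]^r}\big(c^\top v-H(c)\big).$$

This function is $\sqrt r\Lambda$-Lipschitz. Evaluating it is a linear program whose separation problem is (2). An optimal vertex, and hence a subgradient, can be found in oracle-polynomial time [10, Chapter 6]. These vertices have polynomial encoding length regardless of $v$, so the iterates of Algorithm 2 do too.

Let $\|\zeta\|\le2\sigma$. Since $g(Ax)\le-\omega(x)$, the value of (7) with linear term $\zeta$ is at least $\max F_\zeta$. Conversely, given $v\in Q$, take $c\in\partial f(v)$ and let $x$ solve (2) for $c+\zeta$. Then

$$F_\zeta(x)\ge f(v)-c^\top v+H(c+\zeta)\ge f(v)-g(v)+\zeta^\top v.$$

So Algorithm 2 yields an $\varepsilon$-optimal $x$. As a solution of (2), this $x$ also maximizes $\omega$ among feasible points with the same image $Ax$.

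**Certification.** Proceed in rounds with $\eta=\sigma/2,\sigma/4,\dots$. In each round, solve the $2r$ problems with $\zeta=\xi\pm\eta e_i$ to accuracy $\eta/2$. If all the solutions have the same image, return one of them, $\hat x$.

To check correctness, take $x\in\mathcal X$ with $Ax\ne A\hat x$. By integrality, one of the vectors $\zeta$ satisfies $(\zeta-\xi)^\top A(x-\hat x)\ge\eta$. Hence $F_\xi(x)-F_\xi(\hat x)\le\eta/2-\eta<0$.

**Running time.** There are at most $(\Delta+1)^r$ images. For any two of them, the vectors $\zeta$ at which their best values tie form a hyperplane. Suppose $\xi$ is farther than $2\eta$ from all these hyperplanes. Then the same image wins all $2r$ problems by more than $\eta$, and the round succeeds.

A round therefore fails with probability $O_r((\Delta+1)^{2r}\eta/\sigma)$. With probability $1-\beta/2$, at most $O_r(\log(2\Delta/\beta))$ rounds are needed. Theorem 4 bounds the expected total number of iterations in that many rounds, after absorbing $\pm\eta e_i$ into $f$. Markov's inequality finishes the proof. □

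## 5 Beyond convexity

We return to random offsets, take $\omega=0$, and let $f$ be continuous and quasi-convex. Function values now have no natural scale, so we measure accuracy by distance.

Call $x\in\mathcal X$ *$\varepsilon$-close* if it is optimal, or if some point within distance $\varepsilon$ of $Ax+b$ has $f$-value greater than $z(b)$.

**Assumption 2.** Given $p$, we can either recognize that $p$ minimizes $f$, or compute a unit vector $c$ with $c^\top(p'-p)\le0$ whenever $f(p')\le f(p)$.

For convex $f$, a normalized subgradient serves this purpose.

### 5.1 Quasi-convex objectives

**Algorithm 3.** Set $P_0=Q$. For $k=1,2,\dots$:

1. Find a vertex $v_k$ of $P_{k-1}$ maximizing $f(\cdot+b)$. If $v_k+b$ minimizes $f$, return any feasible point.
2. Let $c_k$ be the normal at $v_k+b$ from Assumption 2, and let $x_k$ solve (2) for $c_k$. Put $y_k=Ax_k$ and $\tau_k=c_k^\top(v_k-y_k)$.
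3. If $\tau_k<\varepsilon$, return $x_k$. Otherwise set $P_k=P_{k-1}\cap\{v:c_k^\top v\le c_k^\top y_k\}$.

**Theorem 5.** *Let $0<\varepsilon,\sigma\le\Delta$. Under Assumptions 1 and 2, Algorithm 3 always returns an $\varepsilon$-close solution. For $b$ uniform in $\sigma\mathbb B$, the expected number of linear counterparts is*

$$O_r\big((\Delta/\sigma)^{r/2}\log^2(2\Delta/\varepsilon)\big).$$

The proof needs a version of Lemma 1 for sublevel sets. Let $\mathcal C=(C_\alpha)_{\alpha\in\mathbb R}$ be an increasing family of compact convex sets with closed graph. This closedness makes the sets below Lebesgue measurable. For $T>0$, define

$$\operatorname{cap}_{\mathcal C}(c,\lambda)=\{p:c^\top p\ge\lambda-T\}\ \cap\bigcup_{C\in\mathcal C:\ h_C(c)\le\lambda+T}C.$$

**Lemma 3.** *If all members of $\mathcal C$ lie in one ball of radius $\rho$, then*

$$\int_{3\mathbb B}\int_{\mathbb R}|\operatorname{cap}_{\mathcal C}(c,\lambda)|^2\,d\lambda\,dc=O_r\big(\rho^rT^{r+1}\log(2+\rho/T)\big).$$

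*Proof.* Write two points of a cap as $m\pm d$. Because the family is nested, both lie in one member $C$ with $h_C(c)\le\lambda+T$. It follows that $|\lambda-c^\top m|\le T$ and

$$d\in W_C:=\{d:m\pm d\in C\},\qquad c\in S_C:=\{c\in3\mathbb B:h_C(c)-c^\top m\le2T\}.$$

Fix $m$. On $W_C\times S_C$ we have $|c^\top d|\le2T$, so $|W_C|\,|S_C|\le\kappa^2(2T)^r$.

Put $C$ in group $0$ if $|W_C|\le T^r$, and in group $j\ge1$ if $2^{j-1}T^r<|W_C|\le2^jT^r$. There are $O_r(\log(2+\rho/T))$ groups.

The sets $W_C$ are nested and convex, as are the sets $S_C$. The volume of a union of nested convex sets is the supremum of their volumes. Hence, within each group, $\bigcup_C(W_C\times S_C)$ has volume $O_r(T^r)$. For group $0$ this uses $S_C\subseteq3\mathbb B$.

Finally, $\lambda$ ranges over an interval of length $2T$, and $m$ over a ball of radius $\rho$. □

*Proof of Theorem 5.* Let $K=\operatorname{conv}(A\mathcal X)$. Since $K\subseteq P_{k-1}$, the value $\alpha_k=f(v_k+b)$ is at least $z(b)$. If the algorithm stops in Step 1, every feasible point is optimal. If $\tau_k<\varepsilon$, Assumption 2 gives $f(y_k+b+\varepsilon c_k)>\alpha_k$. So the output is $\varepsilon$-close.

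For $i<j$, we have

$$c_i^\top(v_i-v_j)\ge\tau_i\ge\varepsilon, \tag{8}$$

which proves termination.

Fix $t\in[\varepsilon,\Delta]$, and let $N(b)$ count the iterations with $t\le\tau_i\le2t$. It suffices to prove

$$\mathbb E\,N(b)=O_r\big((\Delta/\sigma)^{r/2}\log(2\Delta/t)\big) \tag{9}$$

and sum over dyadic values of $t$. Below, $i$ and $j$ range over these iterations.

Take $\delta=1/(32(r+1))$, $s=\delta t$ and $T=3t$. Define families $\mathcal C$ and $\mathcal F$, both independent of $b$, by

$$C_\alpha=\{p\in Q+\sigma\mathbb B:f(p)\le\alpha\}+s\mathbb B,\qquad F_\alpha=\{b'\in\sigma\mathbb B:K+b'\subseteq C_\alpha\}.$$

Write $C_i$ and $F_i$ for the members at level $\alpha_i$, and put $h_i=h_{C_i}$. Then $P_{i-1}+b\subseteq C_i$, and in particular $b\in F_i$.

**Step 1: a body of normals for each iteration.** Let

$$p_i=b+(1-\delta)v_i+\delta y_i,\qquad R_i=\{c:h_i(c)-c^\top p_i\le3s\}=3s(C_i-p_i)^\circ.$$

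Since $p_i+s\mathbb B\subseteq C_i$, the convex body $R_i$ lies in $3\mathbb B$. It contains $0$. It also contains $c_i$, because $h_i(c_i)-c_i^\top p_i=s+\delta\tau_i\le3s$.

In the identity

$$h_i(c)-c^\top p_i=(1-\delta)\big[h_i(c)-c^\top(v_i+b)\big]+\delta\big[h_i(c)-c^\top(y_i+b)\big],$$

both brackets are nonnegative. Thus, for $c\in R_i$,

$$0\le h_i(c)-c^\top(v_i+b)\le6s,\qquad0\le h_i(c)-h_K(c)-c^\top b\le3t. \tag{10}$$

**Step 2: the cores have bounded overlap.** Suppose $i<j$, $c\in R_i'\cap R_j'$, and $|h_i(c)-h_j(c)|\le s$. Consider the affine function

$$\ell(c')=c'^\top(v_i-v_j)+6s.$$

Since $v_j+b\in C_i$, (10) shows that $\ell\ge0$ on $R_i$. Applying (10) to both $i$ and $j$ gives $\ell(c)\le13s$. Lemma 2(i) now yields $\ell(c_i)\le26(r+1)s<t$, contradicting (8).

So, among the cores containing a given $c$, the values $h_i(c)$ differ pairwise by more than $s$. By (10), they lie in an interval of length $3t$. Each $c$ therefore belongs to at most $1+3/\delta$ cores.

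**Step 3: each core contributes volume.** Let $\mathcal E_i$ be the centered John ellipsoid of $R_i$. Since $0\in R_i$, we have $R_i\subseteq2r\mathcal E_i$. By polarity,

$$Z_i:=p_i+\tfrac{3s}{2r}\mathcal E_i^\circ\subseteq C_i,\qquad|R_i'|\,|Z_i|=\kappa^2\Big(\frac{3s}{4r}\Big)^r.$$

Let $c\in R_i$ and $\lambda\in[c^\top b,\ c^\top b+t]$. Every $p\in Z_i$ satisfies $c^\top p\ge c^\top p_i-3s\ge h_i(c)-6s$. Also,

$$h_{F_i}(c)\le h_i(c)-h_K(c)\le c^\top b+3t.$$

Together with (10), these inequalities give

$$Z_i\subseteq\operatorname{cap}_{\mathcal C}(c,\lambda+h_K(c)),\qquad b\in\operatorname{cap}_{\mathcal F}(c,\lambda).$$

Summing over $i$ and using Step 2, we obtain

$$t^{r+1}N(b)\le O_r(1)\int_{3\mathbb B}\int_{\mathbb R}\mathbf 1[b\in\operatorname{cap}_{\mathcal F}(c,\lambda)]\ |\operatorname{cap}_{\mathcal C}(c,\lambda+h_K(c))|\,d\lambda\,dc.$$

Integrate over $b$ and apply Cauchy–Schwarz. Then use Lemma 3, with radius $\sigma$ for $\mathcal F$ and radius $3\Delta$ for $\mathcal C$. This gives

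$$\int_{\sigma\mathbb B}N(b)\,db=O_r\big((\sigma\Delta)^{r/2}\log(2\Delta/t)\big).$$

Dividing by $\kappa\sigma^r$ proves (9). □

We do not know whether the second logarithm is necessary.

### 5.2 Exact solutions

A random affine change of the $r$ arguments of $f$ makes the answer exact with high probability.

**Corollary 2.** *Let $A\mathcal X\subseteq\mathbb Z^r\cap\rho\mathbb B$ with $\rho\ge1$, and let $\theta,\beta\in(0,1)$. Draw $b$ uniformly from $\theta\rho\mathbb B$. Independently, draw the entries of an $r\times r$ matrix $\Xi$ independently and uniformly from $[-\theta/r,\theta/r]$. Under Assumptions 1 and 2, Algorithm 3 with a suitable $\varepsilon$ returns an exact maximizer of $f((I+\Xi)Ax+b)$ with probability at least $1-\beta$. Its expected number of linear counterparts is*

$$O_r\Big(\theta^{-r/2}\log^2\frac{2\rho}{\theta\beta}\Big).$$

*Proof.* Use the matrix $(I+\Xi)A$ and the box $Q=[-2\rho,2\rho]^r$. Suppose the output is not optimal. Then there are distinct $y,y'\in A\mathcal X$ whose perturbed images $p,p'$ have the following property: $p$ lies in $C=\{f\le f(p')\}$ and is within distance $\varepsilon$ of a point outside $C$. By convexity, one of the points $p\pm\sqrt r\,\varepsilon e_i$ is then outside $C$.

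Fix $y$ and $y'$. Given $\Xi$, the density of $p'$ is at most $(3/\theta)^r$ times the uniform density on $3\rho\mathbb B$. At the cost of this factor, we may treat $p'$ as independent of $\Xi$.

Choose $k$ with $|y_k-y'_k|\ge1$. Condition on $p'$ and on all columns of $\Xi$ except the $k$th. Then $p=p'+(I+\Xi)(y-y')$ is uniform in a cube of side at least $2\theta/r$.

On a line parallel to $e_i$, the points of $C$ that leave $C$ under a given shift $\pm\sqrt r\,\varepsilon e_i$ have total length at most $\sqrt r\,\varepsilon$. The conditional probability of the event is therefore at most $r^{5/2}\varepsilon/\theta$.

A union bound over $y,y'$ bounds the failure probability by $(3\rho)^{2r}(3/\theta)^r r^{5/2}\varepsilon/\theta$. Choose $\varepsilon$ to make this equal to $\beta$, and apply Theorem 5 conditionally on $\Xi$. □

## 6 Applications

We give four applications. In each, the rank and the relative size of the perturbation are fixed.

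### 6.1 Combinatorial feasible sets

Let $\mathcal X\subseteq\{0,1\}^n$ admit polynomial-time linear optimization, and let $A$ have integer entries of absolute value at most $W$. Corollary 2 solves the perturbed problem exactly, with probability $1-\beta$, using $O(\log^2(nW/\beta))$ linear counterparts in expectation.

For matroid bases, this replaces the $O(n^{2r-2})$ greedy calls of [18]. The same bound holds for perfect matchings, common bases of two matroids, and paths in acyclic digraphs, which are generally not co-monotone.

### 6.2 Variable selection for two-sample tests

The problem studied in [11] is

$$\max\{\|Ax\|^2+a^\top x:\ \|x\|=1,\ \|x\|_0\le k\},$$

for which that paper enumerates $O(n^{r+1})$ supports. Replacing $a$ by $a+2A^\top b$ gives (1), up to an additive constant. Each linear counterpart selects the $k$ largest entries of a vector in absolute value and takes $O(n)$ time. For normalized data, Algorithm 1 needs $O(\log(1/\varepsilon))$ such selections in expectation.

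### 6.3 General and disjoint sparse PCA

For feature vectors $a_i\in\mathbb R^r$, the formulation of general sparse PCA in [11] maximizes the sum of the $d$ largest eigenvalues of $\sum_i x_ia_ia_i^\top$ over binary vectors of fixed cardinality. This objective is nonsmooth and has rank at most $r(r+1)/2$.

A random offset adds a small symmetric matrix to this $r\times r$ matrix. Theorem 2 then requires $O(\log(1/\varepsilon))$ linear counterparts for normalized data, compared with $O(n^{(r^2+r)/2})$ supports for worst-case enumeration. The bound also holds for disjoint sparse PCA with a fixed number of components and one offset per component. There the linear counterparts are transportation problems.

### 6.4 Indefinite quadratic programming

Consider minimizing a quadratic with $r$ negative eigenvalues over a polytope. After a change of sign, this is (1) with $f=\|\cdot\|^2$ and a concave quadratic $\omega$. Each linear counterpart is a convex quadratic program, and an offset only perturbs the linear term of the objective. The worst-case scheme of [25] has a dependence of order $\varepsilon^{-r/2}$ on the accuracy. Under the perturbation, Theorem 2 reduces this to $\log(1/\varepsilon)$.
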